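# How many lottery comparisons does it take to choose a portfolio?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker with an unknown concave Von Neumann–Morgenstern utility function answers pairwise lottery comparisons with response error of scale $\sigma$. We determine, up to logarithmic factors and for every $\sigma\ge0$, the minimax number of adaptive comparisons needed to choose an $\epsilon$-optimal portfolio of $S$ risky assets. With $d=\min\{S,\epsilon^{-1/2}\}$, it is
$$
d+\frac{d\sigma^2}{\epsilon^2}+\min\Big\{\frac{d^2\sigma^2}{\epsilon^2},\ \frac{d^{1/5}}{\epsilon^{2/5}}\Big\}.
$$
In particular, a non-parametric utility can be optimized at a parametric rate, and a consistent decision-maker need only answer polylogarithmically many questions per asset. We also determine the complexity for lotteries with three outcomes and for questionnaires that ignore the market. The upper bounds do not require the error distribution to be known. The lower bounds hold for Gumbel errors of known scale.

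## 1 Introduction

An advisor who selects a portfolio for a decision-maker (DM) rarely knows the DM's utility function. The usual remedy is to ask the DM to choose between pairs of lotteries. Each query takes the DM's time, so the number of queries is the main cost of elicitation.

One line of research assumes consistent answers. Armbruster and Delage [1] optimize against the concave Von Neumann–Morgenstern (VNM) utility functions that agree with the observed choices. Later work designs queries that shrink this set [2, 3, 4]. For example, Chen, Liu and Xu [4] obtain uniform error $O(L\log K/K)$ after $K$ queries, where $L$ is the Lipschitz modulus.

A second line allows response error. Chen and Liu [5], whose model is our starting point, estimate a concave utility function by maximum likelihood under Gumbel errors. They bound its uniform error in terms of the design matrix and then maximize it over portfolios. They propose heuristics for designing lotteries and leave non-parametric error distributions for future work. Li and Xu [6] prove minimax bounds for parametric utilities. For adaptive noisy evaluations of a concave function, the results of Simchowitz et al. [7] give the cost $\epsilon^{-1/2}(1+\sigma^2/\epsilon^2)$ of uniform accuracy $\epsilon$, up to logarithms.

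These guarantees concern the utility function, although the advisor only needs a portfolio. Choosing queries with the decision in mind is an established idea [8, 9], but to our knowledge the number of queries needed in this model was unknown. Generic concave optimization is expensive in the dimension $S$. It requires $\tilde\Omega(S^2)$ exact function values at high accuracy [10, 11], and $\Omega(S^2/\epsilon^2)$ values with unit noise [12]. The closest positive result is that of Saha et al. [13]. Building on [14], they obtain regret $\tilde O(\sqrt{ST})$ in $T$ rounds for bandit losses that depend on one known scalar feature. This corresponds to the rate $S/\epsilon^2$ for numerical feedback with noise of order one, and it does not improve as the noise vanishes.

In this paper, we determine the number of queries at every noise level. The contributions are the following.

- We give a procedure that uses $\tilde O(S+S^2\sigma^2/\epsilon^2)$ queries. For a consistent DM this is nearly linear in $S$ and polylogarithmic in $1/\epsilon$, whereas learning the utility function takes about $\epsilon^{-1/2}$ queries.
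- We give a second procedure, with three-outcome lotteries, that is optimal at larger noise levels. Neither procedure needs the error distribution.
- We prove matching lower bounds for all adaptive randomized questionnaires. They reveal four noise regimes and show when complicated lotteries help.

Section 2 states the model and the main theorem. Section 3 proves the upper bounds. Section 4 proves the lower bounds and interprets the result, and Section 5 closes with open questions.

## 2 Portfolio choice from comparisons with response error

### 2.1 The utility model and the market

Scale outcomes to $[0,1]$ and fix $L\ge3/2$. As in [5], let $\mathcal U_c$ be the set of nondecreasing, concave, $L$-Lipschitz functions with $u(0)=0$ and $u(1)=1$. The DM has an unknown $u\in\mathcal U_c$. A *query* is a pair $(W,Y)$ of finitely supported lotteries on $[0,1]$.

**Assumption 1.** Independently of earlier answers, the DM chooses $W$ with probability $\Psi(\mathbb E[u(W)]-\mathbb E[u(Y)])$. The measurable function $\Psi$ is unknown. For a known $\sigma\ge0$, it satisfies
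$$
\Psi(t)+\Psi(-t)=1\quad(t\in\mathbb R),\qquad \Psi(t)\ge\tfrac12+\tfrac15\min\{1,t/\sigma\}\quad(t>0).
$$

Here $t/0=\infty$. Gumbel errors of scale $\sigma^*\le\sigma$ give $\Psi(t)=1/(1+e^{-t/\sigma^*})$, which satisfies the assumption. The probit model is also covered, and the case $\sigma=0$ includes the consistent DM.

A *market* consists of a compact convex set $\mathcal X$ of dimension at most $S$ and a random affine wealth function $w:\mathcal X\to[0,1]$ with known law. The main example is that of [5], with budget $W_0$, caps $c_s$, a riskless asset ($\xi_0=0$) and random returns $\xi_1,\dots,\xi_S$:
$$
\mathcal X=\Big\{x\ge0:\ \sum_{s=0}^Sx_s=W_0,\ \ x_s\le c_sW_0\ (s\ge1)\Big\},\qquad w(x)=x^\top(\mathbf 1+\xi).\tag{1}
$$
Put $F(x)=\mathbb E[u(w(x))]$ and $F^*=\max_{\mathcal X}F$. The *regret* of $x$ is $F^*-F(x)$.

### 2.2 The minimax number of queries

A procedure chooses queries adaptively, possibly at random, and returns a portfolio. Let $K^*$ be the least query budget with which some procedure has expected regret at most $\epsilon$ for every market, every $u$ and every admissible $\Psi$. Define $K_3^*$ in the same way for lotteries with at most three outcomes. Define $K^*_{\rm blind}$ for procedures that are shown the market only after the last query.

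The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $\log(L/\epsilon)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Theorem 1.** *There is an absolute $\epsilon_0>0$ such that, for all $S\ge2$, $0<\epsilon\le\epsilon_0$ and $\sigma\ge0$, with $d=\min\{S,\epsilon^{-1/2}\}$,*
$$
K^*=\tilde\Theta\Big(d+\frac{d\sigma^2}{\epsilon^2}+\min\Big\{\frac{d^2\sigma^2}{\epsilon^2},\frac{d^{1/5}}{\epsilon^{2/5}}\Big\}\Big),
$$
$$
K_3^*=\tilde\Theta\Big(\frac{d\sigma^2}{\epsilon^2}+\frac{d^{1/5}}{\epsilon^{2/5}}\Big),\qquad
K^*_{\rm blind}=\tilde\Theta\Big(\frac1{\epsilon^{1/2}}+\frac{\sigma^2}{\epsilon^{5/2}}\Big).
$$
*The lower bounds hold for markets of the form (1) and Gumbel errors of known scale $\sigma$ (no errors if $\sigma=0$).*

## 3 Preference elicitation adapted to the market

It suffices to obtain expected regret $C\epsilon$, since we may then rescale $\epsilon$.

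### 3.1 Unbiased measurements from binary choices

A *measurement* of $v=\mathbb E[u(W)]$ with tolerance $\tau\le1$ is a fresh draw from a distribution with mean $v$ supported in $[v-\tau,v+\tau]$.

**Lemma 1.** *A measurement can be simulated within total variation distance $\delta$ by $O\big((1+\sigma^2/\tau^2)\log^2\frac2{\tau\delta}\big)$ queries. The lotteries use only $0$, $1$ and the outcomes of $W$.*

*Proof.* Let $h=\tau/4$. For a threshold $r\in[-1,2]$, compare the equal mixture of $W$, $0$ and $1$ with the lottery that pays $1$ with probability $(r+1)/3$ and $0$ otherwise. The utility difference is $(v-r)/3$. Take the majority of an odd number $O((1+\sigma^2/h^2)\log(1/\delta'))$ of repetitions. By Hoeffding's inequality, this vote is a sign with mean $\psi(v-r)$, where $\psi$ is odd and $\psi(t)\ge1-2\delta'$ for $t\ge h/2$.

Bisection with $\lceil\log_2(1/h)\rceil$ votes gives $\tilde v\in[0,1]$ such that $a=v-\tilde v$ satisfies $|a|\le h$. It fails with probability at most $\delta'$ per vote. Condition on success. Draw $U$ uniformly from $[-2h,2h]$ and let $Z$ be a vote at threshold $\tilde v+U$. Since $\psi$ is odd,
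$$
\mathbb E[2hZ\mid\tilde v]=\frac12\int_{a-2h}^{a+2h}\psi=\frac12\int_{2h-a}^{2h+a}\psi ,
$$
which is within $2\delta'h$ of $a$. Thus $\tilde v+2hZ$ has error at most $3h$ and bias at most $2\delta'h$. Replacing it by one of $v\pm4h$, with a suitable probability at most $\delta'$, would remove the bias. Take $\delta'=\delta/(C\log(2/\tau))$. ∎

Our procedures make a number of measurements polynomial in $L/\epsilon$. We let $\delta$ be $\epsilon$ divided by that number, and return an arbitrary portfolio if the budget runs out or a step is undefined. By coupling, we may then treat all simulated measurements as true ones, at a cost of $\epsilon$ in regret.

The *weight* of a linear functional $\sum_j\lambda_ju(y_j)$ with known $\lambda_j,y_j$ is $\sum_j|\lambda_j|$. Measuring its positive and negative parts gives an unbiased estimate whose error is at most $\tau$ times its weight.

The next lemma uses the recursive secant method of [7].

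**Lemma 2.** *For $\rho\in[\epsilon,1]$, one can find $\hat u$ with $\|\hat u-u\|_\infty\le\rho$ from $\tilde O(\rho^{-1/2})$ measurements of values $u(y)$, each with tolerance $\tau=\rho/11$.*

*Proof.* For a dyadic interval $J$, let $\beta(J)$ be the value of $u$ at the midpoint minus its average at the endpoints. Starting from $[0,1]$, bisect $J$ whenever the measured $\beta(J)$ exceeds $3\tau$. A final interval has $\beta(J)\le5\tau$, and by concavity $u$ is within $2\beta(J)$ of its chord there. So the interpolant of the measured endpoint values has error at most $11\tau$.

A bisected interval has $\beta(J)>\tau$. Also, $\beta(J)$ is at most $|J|$ times the decrease of the slope of $u$ inside $J$. Hence $|J|>\tau/L$. On $[2^{-j},2^{1-j}]$ the slope is at most $2^j$. The number of bisected intervals of length $h$ there is therefore at most $\min\{2^{-j}/h,\,2^jh/\tau\}\le\tau^{-1/2}$. Sum over the logarithmically many $j$ and $h$, and add the intervals $[0,h]$. ∎

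Maximizing $\mathbb E[\hat u(w(x))]$ with $\rho=\epsilon$ proves the upper bound on $K^*_{\rm blind}$. It also proves all upper bounds when $S>\epsilon^{-1/2}$. For the rest of Section 3, let $S\le\epsilon^{-1/2}$.

By passing to its affine hull, we may take $\mathcal X$ to be a convex body in $\mathbb R^S$. Every $w$ is $1$-Lipschitz in the norm with unit ball $\mathcal X-\mathcal X$. In this norm, $\mathcal X$ has an $(\epsilon/L)$-net $\mathcal N$ of size at most $(3L/\epsilon)^S$. By Hoeffding's inequality on $\mathcal N$, replacing the law of $w$ by $n=O(S\epsilon^{-2}\log(L/\epsilon))$ samples changes $F$ uniformly by $O(\epsilon)$ in expectation. This uses no queries. We therefore assume
$$
F(x)=\frac1n\sum_{i=1}^nu(w_i(x)),
$$
and we discard scenarios $i$ for which $w_i$ is constant.

### 3.2 Elicitation with three-outcome lotteries

We run exponential weights with a one-dimensional surrogate, following the idea of [13, 14]. A coarse estimate of $u$ reduces the variance.

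**Theorem 2.** *Expected regret $C\epsilon$ is attainable with $\tilde O(S\sigma^2/\epsilon^2+S^{1/5}\epsilon^{-2/5})$ queries whose lotteries have at most three outcomes.*

*Proof.* Set $\rho=\min\{1,\max\{\sigma,(\epsilon^2/S)^{2/5}\}\}$, so that $\rho\ge\epsilon$. Obtain $\hat u$ from Lemma 2, and let $\hat F$ be the corresponding objective. Keep the points of $\mathcal N$ with $\hat F\ge\max_{\mathcal N}\hat F-2\rho$. They include the best net point $x^\circ$, and $F\ge F^*-5\rho$ on their convex hull.

*Step 1: a surrogate.* Let $\mu,y\in[0,1]$. If $|y-\mu|\ge\epsilon/L$, let $y'$ be the point of the form $\mu\pm2^k\epsilon/L$, $k\ge0$, that lies between $\mu$ and $y$ and is closest to $y$. For a function $v$, put
$$
\mathsf D_\mu v(y)=\frac{y-\mu}{y'-\mu}\big(v(y')-v(\mu)\big).
$$
If $|y-\mu|<\epsilon/L$, put $\mathsf D_\mu v(y)=0$. The linear operator $\mathsf D_\mu$ uses only $O(\log(L/\epsilon))$ values of $v$, and $|\mathsf D_\mu v|\le4\|v\|_\infty$. For a supergradient $u'(\mu)\in[0,L]$, concavity gives
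$$
u(y)-u(\mu)-\epsilon\le\mathsf D_\mu u(y)\le u'(\mu)(y-\mu)+\epsilon.\tag{2}
$$

*Step 2: the iteration.* Let $p_1$ be uniform on the retained points. In round $t$, let $\bar x_t$ be the mean of $p_t$ and $\mu_i=w_i(\bar x_t)$. Define
$$
G_t(x)=\frac1n\sum_i\mathsf D_{\mu_i}u(w_i(x)),
$$
and define $\hat G_t$ in the same way from $\hat u$. Then $|\hat G_t-G_t|\le4\rho$. By (2),
$$
G_t(x)\ge F(x)-F(\bar x_t)-\epsilon,\qquad \mathbb E_{p_t}[G_t]\le\epsilon .
$$
Draw a uniform scenario $I$. Measure, with tolerance $\rho$, the values of $u$ that $\mathsf D_{\mu_I}$ uses, and call the results $\tilde u$. Set
$$
f_t(x)=\min\{\hat G_t(x),9\rho\}+\mathsf D_{\mu_I}(\tilde u-\hat u)(w_I(x)),\qquad p_{t+1}\propto p_te^{\eta f_t}.
$$

*Step 3: the regret.* We have $|f_t|\le18\rho$, and the conditional mean of $f_t$ lies between $\min\{G_t,5\rho\}$ and $G_t$. Hence $f_t(x^\circ)-\mathbb E_{p_t}[f_t]$ has conditional mean at least $F^*-F(\bar x_t)-3\epsilon$. For the usual choice of $\eta$, the exponential weights bound [15, Theorem 2.2] is
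$$
\sum_{t\le T}\big(f_t(x^\circ)-\mathbb E_{p_t}[f_t]\big)\le C\rho\sqrt{TS\log(3L/\epsilon)} .
$$
Take $T=\lceil S\rho^2\epsilon^{-2}\log(3L/\epsilon)\rceil$. By concavity, the average of the $\bar x_t$ has expected regret at most $C\epsilon$.

Each measurement takes $\tilde O(1+\sigma^2/\rho^2)$ queries, and $\rho^{-1/2}\le S\rho^2/\epsilon^2$. The total is $\tilde O(S(\rho^2+\sigma^2)/\epsilon^2)$, as claimed. ∎

### 3.3 Elicitation with general lotteries

The term $S^{1/5}\epsilon^{-2/5}$ is the cost of sampling scenarios. A lottery with many outcomes can average over all scenarios at once. However, eliciting a gradient in this way takes about $S$ queries, so a cutting-plane method would use about $S^2$.

We instead elicit one gradient each time the error is halved. In between, we sample only the scenarios in which $u$ departs from its earlier linearization. The reuse of one full gradient is borrowed from variance-reduced methods [16].

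Let $C_0$ be a sufficiently large absolute constant, on which the constants $c,C$ in the proofs do not depend. Set
$$
\Lambda=C_0+\log(nS/\epsilon),\quad\kappa=\Lambda^{-2},\quad q=S\Lambda^3,\quad T=\lceil S\Lambda^5\rceil,\quad\theta=\kappa^2\epsilon .
$$
For a log-concave density $p$ with mean $\bar x$, let $Z_q(p)$ be the symmetric convex body with support function $v\mapsto\|\langle v,x-\bar x\rangle\|_{L_q(p)}$. We use three known facts.

- **(F1)** A real log-concave variable satisfies $\|X\|_k\le C(k/l)\|X\|_l$ for $k\ge l\ge1$. Consequently $\mathbb E[e^{c|X|/\|X\|_1}]\le2$. See [17, (1.1)].
- **(F2)** If $p$ has identity covariance and $N$ is a standard Gaussian vector, then $\mathbb E\max_{z\in Z_q(p)}\langle N,z\rangle\le Cq\log^2(1+q)$. This is E. Milman's theorem [17, Theorem 1.2] for $q\ge S$.
- **(F3)** A density proportional to $e^{-\|x\|^2/r^2}$ times a log-concave function has covariance at most $r^2\mathbf I$ [18].

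**Lemma 3.** *There is an absolute constant $C_1$ such that, whenever $\mathrm{KL}(\nu\|p)\le q$, the mean of $\nu$ lies in $\mathcal Z_p:=\bar x+C_1Z_q(p)$.*

*Proof.* Let $X=|\langle v,x-\bar x\rangle|$, normalized so that $\|X\|_{L_q(p)}=1$. By (F1), for small $c$,
$$
\mathbb E_p[e^{cqX}]\le e^{cq}+\sum_{k>q}\frac{(cCk)^k}{k!}\le e^{cq}+1 .
$$
The Donsker–Varadhan inequality gives $cq\,\mathbb E_\nu[X]\le q+\log(e^{cq}+1)$. So $\mathbb E_\nu[X]\le C_1$ in every direction $v$. ∎

Given a log-concave density $p$ on $\mathcal X$, define
$$
\mu_i=w_i(\bar x),\qquad s_i=\tfrac14\mathbb E_p|w_i-\mu_i|,\qquad\zeta_i(x)=\frac{w_i(x)-\mu_i}{s_i}.
$$
Then $\mathbb E_p[\zeta_i]=0$, $\mathbb E_p|\zeta_i|=4$ and $\mu_i\pm s_i\in[0,1]$. Define $\alpha_i$ and $\beta_i\ge0$ by
$$
u(\mu_i\pm s_i)=u(\mu_i)\pm\alpha_i-\beta_i .
$$
They are functionals of weight $1$ and $2$. A concave function lies below each of its chords outside the chord's interval. Applying this to the two chords at $\mu_i$ gives
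$$
u(\mu_i+s_i\zeta)\le u(\mu_i)+\alpha_i\zeta+\beta_i\min\{1,2-|\zeta|\}.\tag{3}
$$
Put
$$
M(x)=\frac1n\sum_i\alpha_i\zeta_i(x),\qquad B=\frac1n\sum_i\beta_i,\qquad R=F^*-F(\bar x),
$$
$$
G(x)=M(x)-\frac1{2n}\sum_i\beta_i\big(|\zeta_i(x)|-4\big).
$$
The two terms in the minimum in (3) yield, respectively,
$$
M(x)+B\ge F(x)-F(\bar x),\qquad 2G(x)\ge M(x)+2B+F(x)-F(\bar x).\tag{4}
$$

**Definition 1.** The density $p$ is *$(\Delta,\delta)$-good* if some $x^\dagger\in\mathcal X\cap\mathcal Z_p$ satisfies
$$
F(x^\dagger)\ge F^*-\delta,\qquad M(x^\dagger)+2B+R+\delta\le\Delta .
$$

By (4), $M(x^\dagger)+B+\delta\ge0$. A good density therefore has $B+R\le\Delta$, so its mean has regret at most $\Delta$. If $\delta\le\Delta$, it also has $|M(x^\dagger)|\le2\Delta$.

**Proposition 1.** *Given a log-concave density $p^0$ on $\mathcal X$ and $\Delta\ge\epsilon$, one can produce another such density $p$ with $\tilde O(S+S^2\sigma^2/\epsilon^2)$ queries, so that the following holds. If $p^0$ is $(\Delta,\delta)$-good and $\delta':=\delta+\theta\le\kappa\Delta$, then $p$ is $(\Delta/2,\delta')$-good with probability at least $1-C\kappa$.*

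*Proof.* A superscript $0$ marks quantities attached to $p^0$. Every measurement has tolerance
$$
\tau=\kappa^3\epsilon\sqrt S/q=\epsilon/(\Lambda^9\sqrt S).
$$
Each one takes $\tilde O(1+S\sigma^2/\epsilon^2)$ queries, and we will make $O(S+T\Lambda)$ of them. The argument has four steps.

*Step 1: elicit the linear part.* Choose coordinates in which $p^0$ has mean $0$ and identity covariance. Write $w_i(x)=\mu_i^0+\langle a_i,x\rangle$. By (F1), $s_i^0\ge c\|a_i\|$, so the matrix
$$
Q=\frac1n\sum_i\frac{a_ia_i^\top}{(s_i^0)^2}
$$
has trace at most $C$. Rotate the coordinates so that the diagonal entries of $Q$ are equal, which is possible for every symmetric matrix. The $j$th coefficient of the linear function $M^0$ then has weight at most
$$
\frac1n\sum_i\frac{|a_{ij}|}{s_i^0}\le\sqrt{Q_{jj}}\le\frac C{\sqrt S}.
$$

Measure these $S$ coefficients to obtain a linear function $\hat M$. The errors are independent, centered and bounded by $C\kappa^3\epsilon/q$. Symmetrization, comparison with Gaussian variables and (F2) give
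$$
\mathbb E\max_{\mathcal Z_{p^0}}|\hat M-M^0|\le C\kappa^3\epsilon\log^2(1+q)\le C\kappa^2\epsilon .
$$
So the maximum is at most $\kappa\Delta$ with probability at least $1-C\kappa$. Fix such an $\hat M$, and set
$$
\mathcal D=\{x\in\mathcal X\cap\mathcal Z_{p^0}:\ |\hat M(x)|\le3\Delta\}.
$$
This convex set contains a neighborhood of $0$ and the point $x^\dagger$ of Definition 1. On it, $M^0\le4\Delta$.

We will iterate
$$
p_1\propto e^{-S\|x\|^2/q^2}\mathbf 1_{\mathcal D},\qquad p_{t+1}\propto p_te^{\kappa f_t},
$$
with concave functions $f_t$, and return $p_t$ for a uniformly random $t\le T$. Unmarked quantities below belong to $p_t$. By (F3), the Gaussian factor ensures
$$
s_i/s_i^0\le Cq/\sqrt S .\tag{5}
$$

*Step 2: bound the corrections.* Let $r_i=\alpha_i-\alpha_i^0s_i/s_i^0$, so that
$$
M(x)=M^0(x)-M^0(\bar x)+\frac1n\sum_ir_i\zeta_i(x).\tag{6}
$$
By (3), the function
$$
h_i(y)=u(\mu_i^0)+\beta_i^0+\alpha_i^0\,\frac{y-\mu_i^0}{s_i^0}-u(y)
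$$
is nonnegative on $[0,1]$. Since $h_i(\mu_i\pm s_i)=h_i(\mu_i)+\beta_i\mp r_i$, we get $|r_i|\le h_i(\mu_i)+\beta_i$. Define
$$
b_i=\begin{cases}h_i(\mu_i)+2\beta_i,&|\mu_i-\mu_i^0|\le s_i+s_i^0,\\ |r_i|+\beta_i,&\text{otherwise.}\end{cases}
$$
In the second case, $r_i/s_i$ is a difference of chord slopes over disjoint intervals, so concavity tells us its sign. Thus $b_i$ is a known linear functional of $u$ in both cases. By (5), $b_i$ and $r_i$ have weight at most $Cq/\sqrt S$, so they are measured within $\kappa\Delta$.

In both cases $|r_i|+\beta_i\le b_i\le h_i(\mu_i)+2\beta_i$. Therefore
$$
H:=\Delta+\frac1n\sum_ib_i\le\Delta+F(0)+B^0+M^0(\bar x)-F(\bar x)+2B\le6\Delta+R+2B .\tag{7}
$$

*Step 3: sample one scenario.* Arrange the scenarios as the leaves of a binary tree of depth at most $2\Lambda$. Give a node with leaf set $J$ the mass $\frac1n\sum_{i\in J}(\Delta+b_i)$. This mass is at least $\Delta|J|/n$, and its unknown part has weight at most $Cq|J|/(n\sqrt S)$. So it can be measured with relative error at most $\kappa$.

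Let $\hat H$ be the measured mass of the root. Walk down the tree, measuring both children at each node and choosing one in proportion to the results. This takes $O(\Lambda)$ measurements and ends at a leaf $I$.

For the analysis, imagine that all nodes have been measured, and condition on the results. Leaf $i$ is then reached with probability
$$
P_i\ge\Big(\frac{1-\kappa}{1+\kappa}\Big)^{2\Lambda}\frac{\Delta+b_i}{nH}\ge\frac{\Delta+b_i}{2nH},\tag{8}
$$
and the procedure knows $P_I$.

Take fresh measurements $\hat r$ of $r_I$ and $\hat\beta$ of $\beta_I$. Let $\tilde\beta=\max\{0,\hat\beta-\kappa\Delta\}$, so that $\beta_I-2\kappa\Delta\le\tilde\beta\le\beta_I$. Define
$$
f_t(x)=\frac1{\hat H}\left[\hat M(x)-\hat M(\bar x)+\frac{\hat r\,\zeta_I(x)-\frac12\tilde\beta\,(|\zeta_I(x)|-4)}{nP_I}\right].
$$
This function is concave and has mean zero under $p_t$. By (8) and the definition of $\mathcal D$, it satisfies $|f_t|\le C(1+|\zeta_I|)$ on $\mathcal D$. Hence (F1) gives
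$$
\log\mathbb E_{p_t}[e^{\kappa f_t}]\le C\kappa^2 .\tag{9}
$$
Now average over $I,\hat r,\hat\beta$ and use (6). The error in $\hat M$ costs at most $2\kappa\Delta$, and replacing $\beta_I$ by $\tilde\beta$ costs at most $4\kappa\Delta$. So for $x\in\mathcal D$,
$$
\mathbb E_{I,\hat r,\hat\beta}[f_t(x)]\ge\big(G(x)-6\kappa\Delta\big)/\hat H .\tag{10}
$$

*Step 4: progress.* Let $\nu$ be uniform on $(1-\theta)x^\dagger+\theta\mathcal D$, and let $x'$ be its mean. By concavity, $F\ge F^*-\delta'$ on this set. Put
$$
\Gamma_t=M(x')+2B+R+\delta',\qquad \mathrm{KL}_t=\mathrm{KL}(\nu\|p_t).
$$
By (4), $\Gamma_t\ge B+R$ and $\int G\,d\nu\ge\Gamma_t/2-\delta'$. By (7), $\Delta/2\le\hat H\le12\Delta+4\Gamma_t$. So (10) shows that the conditional mean of $\int f_t\,d\nu$ is at least
$$
\frac{\Gamma_t}{24\Delta+8\Gamma_t}-14\kappa\ \ge\ \frac1{56}\mathbf 1\{\Gamma_t>\Delta/2\}-14\kappa .
$$
The update rule gives $\mathrm{KL}_{t+1}=\mathrm{KL}_t-\kappa\int f_t\,d\nu+\log\mathbb E_{p_t}[e^{\kappa f_t}]$. With (9), we obtain
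$$
\mathbb E[\mathrm{KL}_{t+1}]\le\mathbb E[\mathrm{KL}_t]-\frac\kappa{56}\,\mathbb P(\Gamma_t>\Delta/2)+C\kappa^2 .
$$

By (F1), $\|x\|\le Cq$ on $\mathcal D$. Hence $\mathrm{KL}_1\le S\log(1/\theta)+CS\le CS\Lambda$. Also $\kappa^2T\le2S\Lambda$ and $\mathrm{KL}_t\ge0$. Summing the last display yields
$$
\mathbb E[\mathrm{KL}_t]\le CS\Lambda=C\kappa q\quad(t\le T),\qquad \frac1T\sum_{t\le T}\mathbb P(\Gamma_t>\Delta/2)\le C\kappa .
$$
For a random $t$, we therefore have $\mathrm{KL}_t\le q$ and $\Gamma_t\le\Delta/2$ with probability at least $1-C\kappa$. Lemma 3 then gives $x'\in\mathcal Z_{p_t}$, so $x'$ shows that $p_t$ is $(\Delta/2,\delta')$-good. ∎

**Theorem 3.** *Expected regret $C\epsilon$ is attainable with $\tilde O(S+S^2\sigma^2/\epsilon^2)$ queries.*

*Proof.* Let $p$ be uniform on $\mathcal X$, and let $x^*$ be optimal. The uniform law on $(1-\theta)x^*+\theta\mathcal X$ has divergence $S\log(1/\theta)\le q$ from $p$. Its mean has regret at most $\theta$ and lies in $\mathcal Z_p$, where $|\zeta_i|\le Cq$ by (F1). So $p$ is $(Cq,\theta)$-good.

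Apply Proposition 1 repeatedly until $\Delta<\epsilon$. This takes at most $C\Lambda$ stages, and throughout them $\delta'\le C\Lambda\theta\le\kappa\epsilon$. With probability at least $1-C\Lambda\kappa\ge1/2$, the final mean has regret at most $\epsilon$. Repeat the whole construction $\lceil\log_2(1/\epsilon)\rceil$ times, measure $F$ at each result with tolerance $\epsilon$, and return the best. ∎

## 4 Lower bounds for adaptive questionnaires

The notation of Section 3 is not used here. For a sufficiently large absolute $C_0$, let $\Lambda=C_0+\log(1/\epsilon)$ and $\epsilon'=\Lambda^3\epsilon$. Choose $\epsilon_0$ so that $\epsilon'\le1$. Set
$$
m=\min\{S-1,\lfloor\epsilon'^{-1/2}\rfloor\},\quad n=\lfloor m^{1/5}\epsilon'^{-2/5}\rfloor,\quad\eta=\frac1{10(n+1)},\quad\gamma=\frac{\eta^2}{4\Lambda}.
$$
Then
$$
1\le m\le n\le1/\epsilon,\qquad\epsilon'^2\le mn^{-5}\le32\epsilon'^2.\tag{11}
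$$

### 4.1 A family of utility functions and markets

For $0\le i\le n$, let $J_i=[\frac12+2i\eta,\frac12+(2i+1)\eta]$, with midpoint $y_i$. Given $z\in\mathbb R^n$, take the values of $(3y-y^2)/2$ at the multiples of $\eta$. For each $i\ge1$, subtract $\gamma z_i$ at the left end of $J_i$ and add $\gamma z_i$ at its right end. Let $u_z$ be the piecewise linear interpolant.

The unperturbed second differences equal $-\eta^2$, and the first and last slopes are unchanged. Hence $u_z\in\mathcal U_c$ whenever $\|z\|_\infty\le\Lambda$. For every query, the utility difference is a known constant plus $\gamma\langle\phi,z\rangle$, where $\phi$ is known and $\|\phi\|_1\le2$. For three-outcome lotteries, $\phi$ has at most $12$ nonzero entries.

Let $A\in\{\pm1\}^{n\times m}$ have rows $a_i$. Consider the market with decisions $v\in[-1,1]^m$ and the $2n$ equally likely wealth functions
$$
y_i+\frac{\eta\langle a_i,v\rangle}{2\sqrt m},\qquad y_0-k_i\frac{\eta\langle a_i,v\rangle}{2\sqrt m},\qquad\text{where }k_i=\frac{3-2y_i}{3-2y_0}\in(0,1],\quad 1\le i\le n.
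$$
The factor $k_i$ makes the unperturbed slopes cancel within each pair. A concave function lies below the extension of each of its linear pieces. So for $\|z\|_\infty\le\Lambda$,
$$
F(v)\le F(0)+\frac{\gamma}{2n\sqrt m}\langle A^\top z,v\rangle,\quad\text{with equality if }\|Av\|_\infty\le\sqrt m .\tag{12}
$$

This market can be realized in the form (1). Take $W_0=1/4$, and give $m+1$ assets the cap $1/(m+1)$ and the others the cap $0$. Write $t_s=x_s/(c_sW_0)$ for $s\le m+1$ and $v_s=2t_s-1$ for $s\le m$. Replace each wealth function $w(v)$ by
$$
w(v)-(1-t_{m+1})\big(w(-\mathbf 1)-W_0\big).
$$
This is affine in $t$, takes values in $[0,1]$, and equals $W_0$ at $t=0$. It therefore comes from a vector of returns. It increases with $t_{m+1}$, so we may assume that every procedure sets $t_{m+1}=1$.

### 4.2 The information in $K$ answers

A difference of independent standard Gumbel variables is logistic. A standard logistic variable has the law of $\sqrt V N$, where $N$ is standard normal and $\sqrt V/2$ independently has the Kolmogorov distribution [19]. The series for that distribution gives $\mathbb P(V\le t)\le Ce^{-1/t}$, and so $\mathbb E[1/V]\le C$.

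Draw $z\sim N(0,\mathbf I_n)$, and let the DM answer according to $u_z$ whether or not it is concave. After query $k$, reveal $V_k$ and the number
$$
\langle\phi_k,z\rangle+\lambda_k^{-1/2}N_k,\qquad\lambda_k=\frac{\gamma^2}{\sigma^2V_k}.
$$
These determine the answer. Each query depends only on earlier data, in which we include the procedure's random seed. The posterior of $z$ is therefore Gaussian with covariance $\mathbf I-\Xi$, where
$$
\Xi=\mathbf I-\Big(\mathbf I+\sum_k\lambda_k\phi_k\phi_k^\top\Big)^{-1}.
$$
If $\Pi$ is the orthogonal projection onto the span of the $\phi_k$, then
$$
0\preceq\Xi\preceq\Pi,\qquad\Xi\preceq\sum_k\lambda_k\phi_k\phi_k^\top.\tag{13}
$$
For $\sigma=0$ we reveal $\langle\phi_k,z\rangle$ exactly, and $\Xi=\Pi$. By the law of total variance,
$$
\mathcal I:=\mathbb E\big\|\mathbb E[A^\top z\mid\text{data}]\big\|^2=\mathbb E\operatorname{tr}(A^\top\Xi A).
$$

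**Proposition 2.** *For each $K$ and $\sigma$ there is a sign matrix $A$ with $\|A\|_{\rm op}\le C\sqrt n$ such that every procedure with $K$ queries satisfies:*

*(a) $\mathcal I\le CKn$;*

*(b) $\mathcal I\le CKm\gamma^2/\sigma^2$, if $\sigma>0$;*

*(c) $\mathcal I\le12Km$, if all lotteries have at most three outcomes;*

*(d) $\mathcal I\le CK(m+\Lambda+\Lambda^3\gamma^2/\sigma^2)+mn/\Lambda^3$, if $\sigma>0$ and $K\le n$.*

*Proof.* Assume $K\ge1$. A uniformly random sign matrix has norm at most $C\sqrt n$ with probability at least $1/2$ [20, Theorem 4.4.5]. For any such matrix, (a) follows from (13) and $\operatorname{rank}\Pi\le K$. Part (b) follows from (13) and $\|A^\top\phi_k\|\le2\sqrt m$. For (c), $\Pi$ is dominated by the projection onto at most $12K$ coordinates. We prove (d) by making the queries sparse.

*Step 1: choice of $A$.* Let $\ell=\lceil4\Lambda^2\gamma^2/\sigma^2\rceil$. Call a vector *simple* if it is an average of $\ell$ vectors from $\{0,\pm2\mathbf e_1,\dots,\pm2\mathbf e_n\}$. At most $(2n+1)^{K\ell}$ subspaces are spanned by $K$ simple vectors.

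For a projection $\Pi'$ of rank at most $K$, the inequality of Hsu, Kakade and Zhang [21] gives
$$
\mathbb P\big(\|\Pi'A\|_F^2>2Km+3t\big)\le e^{-t}.
$$
Take $t=1+K\ell\log(2n+1)$ and apply a union bound. We obtain a matrix $A$ that satisfies the norm bound and, for all these subspaces,
$$
\|\Pi'A\|_F^2\le CK(m+\ell\Lambda).\tag{14}
$$

*Step 2: sparse queries.* Except with probability $Cne^{-\Lambda^2}\le\Lambda^{-3}$, all $V_k\ge\Lambda^{-2}$, and then $4/\ell\le1/\lambda_k$. On the exceptional event we use $\operatorname{tr}(A^\top\Xi A)\le mn$. Fix data outside it. The ridge regression identity reads
$$
\operatorname{tr}\big(A^\top(\mathbf I-\Xi)A\big)=\min_{b_1,\dots,b_K\in\mathbb R^m}\Big\|A-\sum_k\phi_kb_k^\top\Big\|_F^2+\sum_k\frac{\|b_k\|^2}{\lambda_k}.\tag{15}
$$

We now use Maurey's empirical method [22]. Since $\|\phi_k\|_1\le2$, there are independent random simple vectors $\phi_k'$ with mean $\phi_k$ and $\mathbb E\|\phi_k'-\phi_k\|^2\le4/\ell$. For the minimizing $b_k$, independence shows that $\mathbb E\|A-\sum_k\phi_k'b_k^\top\|_F^2$ is at most the value in (15). So for some realization, the projection $\Pi'$ onto the span of the $\phi_k'$ satisfies
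$$
\|(\mathbf I-\Pi')A\|_F^2\le\operatorname{tr}\big(A^\top(\mathbf I-\Xi)A\big).
$$
Equivalently, $\operatorname{tr}(A^\top\Xi A)\le\|\Pi'A\|_F^2$. Now apply (14). ∎

### 4.3 Proof of Theorem 1

The upper bounds follow from Lemma 2, Theorem 2, and the better of Theorems 2 and 3. We prove the lower bounds in three steps.

*Step 1: little information forces regret.* Let $g=A^\top z$ and $v^\circ=g/(\Lambda\sqrt n)$. The entries of $v^\circ$ are centered Gaussians with standard deviation $1/\Lambda$. Those of $Av^\circ$ have standard deviation at most $C\sqrt m/\Lambda$. Hence the event
$$
\mathcal E=\{\|z\|_\infty\le\Lambda,\ \|v^\circ\|_\infty\le1,\ \|Av^\circ\|_\infty\le\sqrt m\}
$$
fails with probability at most $6ne^{-c\Lambda^2}\le\Lambda^{-4}$. On $\mathcal E$, (12) shows that the output $\hat v$ has regret at least $\gamma\langle g,v^\circ-\hat v\rangle/(2n\sqrt m)$.

We have $\mathbb E\langle g,v^\circ\rangle=m\sqrt n/\Lambda$ and $\mathbb E\langle g,\hat v\rangle\le\sqrt{m\mathcal I}$. Both inner products have second moment at most $Cm^2n$. By the Cauchy–Schwarz inequality,
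$$
\mathbb E\big[\mathbf 1_{\mathcal E}\langle g,v^\circ-\hat v\rangle\big]\ge\frac{m\sqrt n}\Lambda-\sqrt{m\mathcal I}-\frac{Cm\sqrt n}{\Lambda^2}.
$$
If $\mathcal I\le Cmn/\Lambda^3$, the right side is at least $m\sqrt n/(2\Lambda)$. By (11), some $u_z\in\mathcal U_c$ then has expected regret at least
$$
\frac{\gamma}{4\Lambda}\sqrt{\frac mn}\ge c\Lambda^{-2}\sqrt{mn^{-5}}\ge c\Lambda\epsilon>\epsilon .
$$

*Step 2: the thresholds.* If $K=0$, then $\mathcal I=0$. By Proposition 2(a), (b) and (d), the bound $\mathcal I\le Cmn/\Lambda^3$ holds whenever $K$ is at most one of
$$
\frac m{\Lambda^3},\qquad\frac{n\sigma^2}{\gamma^2\Lambda^3},\qquad\frac1{\Lambda^6}\min\Big\{n,\frac{mn\sigma^2}{\gamma^2}\Big\}.
$$
We have $m=\tilde\Omega(d)$ and $n=\tilde\Omega(d^{1/5}\epsilon^{-2/5})$, so $n/\gamma^2\ge n^5=\tilde\Omega(d/\epsilon^2)$. The three thresholds give the three terms of $K^*$. For three-outcome lotteries, part (c) adds the threshold $n/\Lambda^3$, which gives $K_3^*$.

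*Step 3: market-blind queries.* Use the family $u_z$ with $n=\lfloor\epsilon'^{-1/2}\rfloor$ and the corresponding $\eta,\gamma$. For each $i\ge1$, consider the market with $v\in[-1,1]$ and the equally likely wealths $y_i+\eta v/2$ and $y_0-k_i\eta v/2$. It is realized with two risky assets as in Section 4.1, and $F(v)=F(0)+\gamma z_iv/2$.

A blind procedure computes its outputs $\hat v_i$ in all $n$ markets from the same answers. Its average regret is $\gamma(\|z\|_1-\langle z,\hat v\rangle)/(2n)$. By (13),
$$
\mathbb E\langle z,\hat v\rangle\le\sqrt{n\,\mathbb E\operatorname{tr}\Xi}\le\sqrt{CnK\min\{1,\gamma^2/\sigma^2\}},
$$
whereas $\mathbb E\|z\|_1=n\sqrt{2/\pi}$. Remove the event $\|z\|_\infty>\Lambda$ as in Step 1. If $K\le cn\max\{1,\sigma^2/\gamma^2\}$ for small $c$, then some market and some $u_z\in\mathcal U_c$ have expected regret at least $\gamma/4>\epsilon$. Since $\gamma=\tilde O(\epsilon)$, this gives $K^*_{\rm blind}$. ∎

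### 4.4 Interpretation and implications

**Four noise regimes.** For $2\le S\le\epsilon^{-1/2}$, Theorem 1 reads as follows, up to logarithms.

| Response error | Number of queries |
|---|---|
| $\sigma\le\epsilon S^{-1/2}$ | $S$ |
| $\epsilon S^{-1/2}\le\sigma\le\epsilon^{4/5}S^{-9/10}$ | $S^2\sigma^2/\epsilon^2$ |
| $\epsilon^{4/5}S^{-9/10}\le\sigma\le\epsilon^{4/5}S^{-2/5}$ | $S^{1/5}\epsilon^{-2/5}$ |
| $\sigma\ge\epsilon^{4/5}S^{-2/5}$ | $S\sigma^2/\epsilon^2$ |

In the third row, a more careful DM does not shorten the questionnaire.

**The value of knowing the market.** For fixed $\sigma>0$ and large $K$, the minimax regret after $K$ queries is $\min\{\sigma\sqrt{S/K},(\sigma^2/K)^{2/5}\}$ up to logarithms. A method that elicits the utility function without reference to the market cannot beat the second rate, whatever its estimator or design.

**The value of complicated lotteries.** Three outcomes are optimal in the last two rows. For a consistent DM and fixed $S$, they require about $\epsilon^{-2/5}$ queries, while general lotteries need only a power of $\log(L/\epsilon)$. The proof of Proposition 2(c) gives the same separation for any fixed number of outcomes.

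## 5 Conclusion

We determined the minimax number of lottery comparisons for portfolio choice under an unknown concave utility function, jointly in the number of assets, the accuracy and the response error. Up to logarithms, not knowing the error distribution costs nothing.

The results count queries only. The logarithmic factors are large, and we make no claim about running time. The procedure of Theorem 2 uses a net of exponential size, and the lotteries of Theorem 3 have a number of outcomes polynomial in $1/\epsilon$. Practical versions of both procedures remain to be found, as does the optimal trade-off between the number of queries and the number of outcomes per lottery.

## References

1. B. Armbruster, E. Delage. Decision making under uncertainty when preference information is incomplete. *Management Science* 61 (2015).
2. S. Zhang, S. Guo, M. Sim, H. Xu. Adaptive utility elicitation for robust decision making. arXiv:2503.23269.
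3. J. Wei, J. Liu, H. Xu. Coordinate-wise polyhedral method for eliciting multivariate linear utility and univariate nonlinear utility functions. arXiv:2606.13418.
4. B. Chen, J. Liu, H. Xu. Maximum utility split method for utility preference elicitation. arXiv:2606.12868.
5. B. Chen, J. Liu. Eliciting Von Neumann–Morgenstern utility from discrete choices with response error. arXiv:2603.26065.
6. Y. Li, H. Xu. Error bounds for statistical estimators in BTL model with parametric multivariate utility functions. arXiv:2609.26326.
7. M. Simchowitz, K. Jamieson, J. Suchow, T. Griffiths. Adaptive sampling for convex regression. arXiv:1808.04523.
8. U. Chajewska, D. Koller, R. Parr. Making rational decisions using adaptive utility elicitation. *AAAI* (2000).
9. C. Boutilier, R. Patrascu, P. Poupart, D. Schuurmans. Constraint-based optimization and utility elicitation using the minimax decision criterion. *Artificial Intelligence* 170 (2006).
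10. P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization. arXiv:2607.13335.
11. H. Zhang, C. Zhang, Z. Qi, Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558.
12. O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT* (2013).
13. A. Saha, N. Natarajan, P. Netrapalli, P. Jain. Optimal regret algorithm for pseudo-1d bandit convex optimization. arXiv:2102.07387.
14. S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. *STOC* (2017).
15. N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press (2006).
16. R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS* (2013).
17. E. Milman. On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies. *IMRN* (2015); arXiv:1402.0209.
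18. H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22 (1976).
19. D. F. Andrews, C. L. Mallows. Scale mixtures of normal distributions. *J. R. Stat. Soc. B* 36 (1974).
20. R. Vershynin. *High-Dimensional Probability.* Cambridge University Press (2018).
21. D. Hsu, S. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17 (2012).
22. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle* (1980–81).
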